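# Safe platooning of arbitrarily many kinematic vehicles on curved roads without a reference path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a platoon of any length can stay on a curved road when the followers have no map and react only to the vehicle ahead, through finite-dimensional time-invariant feedback. For kinematic bicycle models that have exact sensing and start in formation, we show that it can, provided the gains depend on the vehicle index. The first controller needs only the predecessor's relative position and the follower's own motion. If the leader's acceleration is bounded and its speed stays away from zero, every sufficiently high controller order keeps all vehicles in a tube around its path, with uniformly bounded inputs. The tube radius depends on neither platoon length nor road length, and decreases as the inverse square of the order, which is optimal. The second controller also receives the predecessor's inputs. It gives equal speeds and an explicit tube for every forward speed profile on roads with square-integrable curvature. At high enough order, both prevent road departures and all collisions on roads that do not come back on themselves. Conversely, $n$ identical smooth, mirror-symmetric controllers of order $m$ have a curvature-to-deviation gain growing at least as $n^{2/(2m+1)}$.

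## I. Introduction

Vehicle platooning promises more efficient use of roads through short inter-vehicle gaps. On a curved road, a safety guarantee must keep the vehicles apart and keep each of them within the road edges. Chen, Tang, Johansson and Mårtensson [1] obtain both properties by combining path following with constructive barrier feedback. In their design, every vehicle knows a common reference path and its own position relative to it.

Earlier work on following without such a path includes look-ahead and virtual-trailer laws [2], [3]. These address corner cutting, but each follower inherits its predecessor's deviation. Other designs record the predecessor's trail [4], [5]. In an ideal model a complete trail can be copied exactly, but this is a pure delay and hence an infinite-dimensional controller.

Recent studies of linearized lateral dynamics point to the need for information from the leader. Li, Darbha and Zhou [6] show that their onboard-sensing strategy cannot attenuate path errors, and obtain attenuation by transmitting the desired path. Kumar, Li and Darbha [7] show that identical vehicles following the predecessor's trail accumulate errors even without amplifying them, and bound the errors using the leader's trail. To our knowledge, it has remained open, even for kinematic vehicles, whether finite-dimensional predecessor feedback can bound the deviation independently of platoon length.

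We answer this question with two controllers. One uses a time-based spacing, as in [8], and no communication. The other keeps the speed-independent steering and distance-based spacing of [1]. We also prove that identical smooth controllers cannot achieve either bound.

The main idea is to let the distortions of different vehicles cancel. No rational transfer function equals a delay on a frequency band, but the geometric mean of a family of them can. Distributing such a family evenly along the platoon keeps the accumulated distortion bounded at every vehicle.

Several tools are borrowed. Non-identical gains have been used for longitudinal control [9], and van der Corput orderings for stabilizing iterative methods [10]. The second controller is a polynomial Darboux transformation [11], whose first-order case is the bicycle correspondence of [12]. Its analysis recovers positions by Sym's formula [13].

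Section II collects preliminary results and Section III states the problem. Section IV presents the controllers and Section V their guarantees. Section VI concludes, and the main proofs are in the Appendix.

## II. Preliminary

We identify the plane with $\mathbb C$ and write $\mathrm j$ for the imaginary unit. Matrix norms are operator norms.

### A. Averaging along the van der Corput sequence

For $l=\sum_k\beta_k2^k$ with $\beta_k\in\{0,1\}$, let $\xi_l=\sum_k\beta_k2^{-k-1}$. For a continuous function $g$ on $\mathbb R/\mathbb Z$, put
$$R_N(g;x)=\sum_{l=0}^{N-1}g(x+l/N)-N\int_0^1g .$$

**Lemma 1.** *For every $n$, the quantity $\sum_{l<n}g(\xi_l)-n\int_0^1g$ is a sum of terms $R_N(g;x_N)$ over distinct powers of two $N$.*

*Proof.* Split $\{0,\dots,n-1\}$ into consecutive blocks whose lengths are the powers of two in the binary expansion of $n$, in decreasing order. On a block of length $N$, the $\xi_l$ are $N$ equally spaced points of the circle. ∎

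### B. Two analytic estimates

If $k$ has Fourier transform $\hat k$, the Cauchy–Schwarz inequality with weight $1+t^2$ and Plancherel's theorem give
$$\|k\|_1\le\|\hat k\|_{H^1}:=(\|\hat k\|_2^2+\|\hat k'\|_2^2)^{1/2}.\tag{1}$$

**Lemma 2.** *Let $F\not\equiv0$ be a bounded scalar or matrix function on $\{|\lambda|\le\rho,\ \operatorname{Re}\lambda\ge0\}\setminus\{0\}$, holomorphic near each point, with $\|F\|\le1$ on the imaginary axis. Then*
$$\limsup_{x\downarrow0}\frac{\log\|F(x)\|}{x}\le\frac2{\pi\rho}\int_{-\pi/2}^{\pi/2}\log\|F(\rho e^{\mathrm j\vartheta})\|\cos\vartheta\,d\vartheta .$$

*Proof.* The function $\log\|F\|$ is subharmonic and bounded above, so it is at most the integral of its boundary values against harmonic measure. The diameter contributes a nonpositive amount. On the arc, harmonic measure from $x$ is the difference of the disc's Poisson kernels at $x$ and $-x$. This difference is $\frac{2x}{\pi\rho}(1+O(x^2))\cos\vartheta\,d\vartheta$. ∎

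## III. Problem formulation

Vehicle $0$ leads any number of followers $i=1,2,\dots$. All obey the kinematic bicycle model
$$\dot p_i=v_ie^{\mathrm j\theta_i},\qquad\dot v_i=a_i,\qquad\dot\theta_i=v_i\chi_i,\tag{2}$$
with position $p_i$, speed $v_i$ and heading $\theta_i$. The inputs are the acceleration $a_i$ and the curvature $\chi_i$.

**Assumption 1.** Follower $i$ knows its index, speed and inputs. Its only other information concerns vehicle $i-1$. Sensing, actuation and any communication are exact and instantaneous.

**Assumption 2.** For $t\le0$, the leader drives straight at constant speed, and the followers and their controllers are in the corresponding steady state. At all times, $v_0\ge\underline v>0$ and $|\ddot p_0|\le\alpha$.

At constant speed $v^*$, this allows any curvature profile with $|\chi_0|\le\alpha/v^{*2}$, on a road of any length.

Let $\gamma$ be the leader's path, parameterized by arc length. The road consists of the points within distance $w$ of $\gamma$. Given margins $\epsilon_w,\epsilon>0$, the platoon is *safe* if, at all times,
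$$\operatorname{dist}(p_i,\gamma)<w-\epsilon_w,\qquad |p_i-p_k|>\epsilon\quad\text{for all }i\ne k .$$

**Assumption 3.** There are $e_{\min},d_{\min}>0$ such that $|\sigma-\sigma'|\ge e_{\min}$ implies $|\gamma(\sigma)-\gamma(\sigma')|\ge d_{\min}$. Moreover,
$$d^*:=\min\{w-\epsilon_w,\ (d_{\min}-\epsilon)/2\}>0 .$$

By the triangle inequality, the platoon is then safe if at each time there are numbers $\sigma_i$ with
$$|p_i-\gamma(\sigma_i)|<d^*,\qquad\sigma_{i-1}-\sigma_i\ge e_{\min}.\tag{3}$$

**Problem 1.** Design finite-dimensional time-invariant controllers, of an order independent of the number of vehicles, that keep the platoon safe.

## IV. Safe platooning controller design

### A. Time-based controller design

Consider the density
$$\mu(\vartheta)=\frac{3\cos^2\vartheta}{4+2\sqrt3\cos\vartheta},$$
whose mean over a period is one (Appendix A). Define $c:\mathbb R/\mathbb Z\to[-1,1]$ by
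$$c(x)=\cos\vartheta,\qquad x=\frac1{2\pi}\int_0^\vartheta\mu .$$

Let $k_0$ be the absolute constant of Lemma 3 below. Set $c_k=0$ for $1\le k\le k_0$, and $c_{k_0+1+l}=c(\xi_l)$ for $l\ge0$. Given a nominal time gap $\tau>0$ and an integer $q\ge1$, put $h=2\tau/(3q)$ and
$$T_k(s)=\frac{1-2\sqrt3\,c_khs+3h^2s^2}{(1+hs)^4}.\tag{4}$$

Vehicle $i$ implements $q$ consecutive factors,
$$G_i=T_{(i-1)q+1}\cdots T_{iq}=\frac{N_i(s)}{(1+hs)^{4q}}.$$
To do so, define the polynomials $Z=h^2(1+hs)^{4q-2}$ and $K_i=((1+hs)^{4q}-N_i-s^2Z)/s$. The control law is
$$u_i=\frac{N_i}{Z}(p_{i-1}-p_i)-\frac{K_i}{Z}\dot p_i,\qquad a_i+\mathrm jv_i^2\chi_i=e^{-\mathrm j\theta_i}u_i.\tag{5}$$
While $v_i>0$, this gives $\ddot p_i=u_i$, and hence $p_i=G_ip_{i-1}$.

Both filters in (5) are proper and have a joint realization with real matrices and state $z_i\in\mathbb C^{4q-2}$. The body-frame state $\hat z_i=e^{-\mathrm j\theta_i}z_i$ obeys the same equations with the extra term $-\mathrm jv_i\chi_i\hat z_i$. Its inputs are $e^{-\mathrm j\theta_i}(p_{i-1}-p_i)$ and $v_i$. Thus the only external measurements are the range and bearing of the predecessor.

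### B. Geometric controller design

Here the follower also measures the relative heading and receives $(a_{i-1},\chi_{i-1})$. The initial speeds are equal and $a_i=a_{i-1}$, so all vehicles travel the same distance $\sigma=\int_0^tv_0$. For this controller, primes denote $d/d\sigma$, and $\tilde f(\lambda)=f(-\lambda)$.

Fix a length $\ell>0$ and an even order $m=2q\ge4$, and let $r=\ell/m$. Assign to vehicle $i$ the Hurwitz polynomial
$$Q_i(\lambda)=\prod_{l=0}^{q-1}\Big(1+2r\sqrt{1-x_{il}^2}\,\lambda+r^2\lambda^2\Big),\qquad x_{il}=-1+\frac{2(l+\xi_i)}q.\tag{6}$$
Suppressing $i$, write $Q_i=\sum_kb_k\lambda^k$. The nominal spacing is $\ell_i=2b_1$, and $L_i=\ell_1+\dots+\ell_i$.

The measured variables are
$$\zeta_0=e^{\mathrm j(\theta_i-\theta_{i-1})/2},\qquad\zeta_1=\tfrac12(p_i-p_{i-1})e^{-\mathrm j(\theta_i+\theta_{i-1})/2}.$$
The internal states $\zeta_2,\dots,\zeta_{m-1}\in\mathbb C$ and the steering law are given by
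$$\zeta_k'=\mathrm j\omega_k\zeta_k+\mathrm j\operatorname{Im}\zeta_{k-1},\qquad\omega_k=\tfrac12\big((-1)^k\chi_i-\chi_{i-1}\big),\tag{7}$$
$$\chi_i=\chi_{i-1}-\frac2{b_m}\operatorname{Im}\zeta_{m-1}.\tag{8}$$

Set $\zeta_m=b_m$, and define real polynomials $A_i,B_i$ by $A_i+\mathrm jB_i=\sum_k\zeta_k\lambda^k$. A state is *admissible* if
$$A_i\tilde A_i+B_i\tilde B_i=Q_i\tilde Q_i.\tag{9}$$
The straight formation $\zeta_k=(-1)^kb_k$ is admissible. Departure from it is measured by
$$V_i=4(b_{m-1}+\operatorname{Re}\zeta_{m-1})/b_m,$$
which vanishes there and is nonnegative on admissible states (Appendix C).

## V. Stability analysis

The following lemma shows that the factors (4) transmit a signal through arbitrarily many stages with bounded distortion.

**Lemma 3.** *There are absolute constants $k_0$ and $C$ such that, for every $k\ge1$, the product $\Pi_k=T_1\cdots T_k$ and the delay $t_k=-\frac{d\Pi_k}{ds}(0)$ satisfy:*

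1. *$|t_k-\frac32kh|\le Ch$;*
2. *the impulse responses of $\Pi_k$, $(\Pi_k-e^{-t_ks})/s$ and $(\Pi_k-e^{-t_ks})/s^2$ have $L^1$ norms at most $C$, $Ch$ and $Ch^2$, respectively.*

Appendix A contains the proof. The main result follows from it.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any number of vehicles (2) under the controller (5), with Assumptions 1 and 2 and $q\ge2C\alpha\tau/\underline v$. Then the delays $\tau_i=t_{iq}$ satisfy $|\tau_i-i\tau|\le C\tau/q$, and for all $i$ and $t$:*

1. *the tracking errors obey*
$$|p_i(t)-p_0(t-\tau_i)|\le\frac{C\alpha\tau^2}{q^2},\qquad|\dot p_i(t)-\dot p_0(t-\tau_i)|\le\frac{C\alpha\tau}q;$$
2. *the controller is well defined, with $v_i\ge\underline v/2$, $|a_i|\le C\alpha$ and $|\chi_i|\le4C\alpha/\underline v^2$;*
3. *under Assumption 3, the platoon is safe if $C\alpha\tau^2/q^2<d^*$ and $\underline v\tau(1-2C/q)\ge e_{\min}$.*

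*For each finite platoon, this motion is locally exponentially stable.*

Appendix B contains the proof. Whenever $\underline v\tau>e_{\min}$, a single value of $q$ therefore solves Problem 1 for all platoon lengths and all road lengths.

The geometric controller allows the leader to stop, and it has explicit constants.

**Theorem 2.** *Consider any number of vehicles (2) under Assumption 1 and the controller of Section IV-B, with $v_0\ge0$, equal initial speeds and admissible initial states. Suppose that*
$$E:=\int_0^\infty\chi_0^2\,d\sigma+\sum_iV_i(0)<\infty .$$
*Then the solution exists for all $\sigma\ge0$, and for every $i\ge1$:*

1. *$\ell\le\ell_i\le2\ell$, $v_i=v_0$ and $\int_0^\infty\chi_i^2\,d\sigma\le E$;*
2. *for every $\sigma\ge0$,*
$$|p_i(\sigma+L_i)-p_0(\sigma)|\le24\sqrt E\,(\ell/m)^{3/2}+8E\,(\ell/m)^2;\tag{10}$$
3. *if the platoon starts in straight formation on a road that is straight for $\sigma\le0$, then under Assumption 3 it is safe whenever $\ell\ge e_{\min}$ and the right side of (10) is below $d^*$.*

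Appendix C contains the proof. Items 1 and 2 require no smallness of $E$ or of the turning angles.

We finally show that the dependence on the index is needed. Let the leader travel at constant speed $v^*$. Call a following law *regular of order $m$* if:

- the closed-loop follower is a finite-dimensional, time-invariant $C^1$ system driven by $(v_{i-1},a_{i-1},\chi_{i-1})$;
- it has an equilibrium at a distance $\ell>0$ directly behind a predecessor driving straight;
- its linearization there gives $\chi_i=T\chi_{i-1}$, with $T$ rational of degree at most $m$.

The absence of longitudinal terms in the last relation is automatic for mirror-symmetric laws.

**Theorem 3.** *Let $n$ followers share a regular law of order $m$ and start in equilibrium. Suppose that, for every continuous compactly supported $u$ on $[0,\infty)$ and all small $\varepsilon>0$, the input $\chi_0=\varepsilon u$ yields*
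$$\operatorname{dist}(p_i(t),\gamma)\le\Gamma\|\chi_0\|_\infty\qquad(i\le n,\ t\ge0).\tag{11}$$
*Then*
$$\Gamma\ge\frac{\ell^2\,n^{2/(2m+1)}}{32\pi^2(2m+1)^2}.\tag{12}$$
*Moreover, no fixed regular law satisfies (11) with $\|\chi_0\|_2$ in place of $\|\chi_0\|_\infty$ and $\Gamma$ independent of $n$.*

Appendix D contains the proof. Each law (5) is regular of order $4q$. Taking $n=1$ in (12) shows that the rate $q^{-2}$ in Theorem 1 is optimal. Up to an absolute constant, an infinite platoon can thus follow the road as accurately as the best single follower of the same order.

## VI. Conclusion

For kinematic vehicles starting in formation, index-dependent feedback of fixed order keeps a platoon of any length on a curved road without a reference path. Identical regular controllers admit no such length-independent gain.

The results are theoretical and assume exact sensing, actuation and gains. The constants $k_0$ and $C$ have not been evaluated, and the local stability in Theorem 1 is not claimed to be uniform in platoon length. Theorem 2 bounds steering only in $L^2$. Its controller preserves (9) without restoring it after a perturbation, and its damping ratios are not bounded away from zero. Natural next steps are to quantify the effect of noise and tire dynamics, and to combine these controllers with the merging design of [1].

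## Appendix

### A. Proof of Lemma 3

Rescale time so that $\sqrt3h=1$. The factors then have the form
$$T(s;c)=\frac{1-2cs+s^2}{(1+s/\sqrt3)^4}.$$
The letter $C$ denotes absolute constants.

*Step 1: the mean factor.* The Fourier series of the Poisson kernel gives
$$\mu=\frac2{2+\sqrt3\cos\vartheta}-1+\frac{\sqrt3}2\cos\vartheta=1+\frac{\sqrt3}2\cos\vartheta+4\sum_{k\ge1}\Big(\frac{-1}{\sqrt3}\Big)^k\cos k\vartheta .$$
For $|s|<1$,
$$\log T(s;\cos\vartheta)=-\sum_{k\ge1}\frac{s^k}k\Big[2\cos k\vartheta-4\Big(\frac{-1}{\sqrt3}\Big)^k\Big].$$
Averaging against $\mu\,d\vartheta/2\pi$ cancels all terms with $k\ge2$, so
$$\int_0^1\log T(s;c(x))\,dx=-\frac{\sqrt3}2s\qquad(|s|<1).\tag{13}$$

For real $\nu\ne\pm1$, put
$$y=\frac{2\nu}{1-\nu^2},\qquad\delta=\frac{|1-\nu^2|}{1+\nu^2}=(1+y^2)^{-1/2},\qquad f_y(x)=\log(1-\mathrm jyc(x)),$$
with the principal logarithm. Then $T(\mathrm j\nu;c(x))=T(\mathrm j\nu;0)e^{f_y(x)}$. Define
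$$M(\nu)=e^{\mathrm j\sqrt3\nu/2}\,T(\mathrm j\nu;0)\exp\int_0^1f_y .$$
By (13), $M=1$ for $|\nu|<1$.

Replacing $\nu$ by $1/\nu$ changes the sign of $y$ and leaves $\operatorname{Re}f_y$ unchanged. Hence, for $|\nu|>1$,
$$|M(\nu)|=\frac{|T(\mathrm j\nu;0)|}{|T(\mathrm j/\nu;0)|}=\Big(1-\frac{(|\nu|-1)^3}{|\nu|(\nu^2+3)}\Big)^2\le1-\frac{\delta^3}8.\tag{14}$$
The inequality uses $|\nu|(\nu^2+3)\le(|\nu|+1)^3$ and $\delta\le2(|\nu|-1)/(|\nu|+1)$.

*Step 2: fluctuations about the mean.* Let $S_n(y)=\sum_{l<n}f_y(\xi_l)-n\int_0^1f_y$. We claim that, uniformly in $n$,
$$|\partial_y^kS_n|\le C\delta^{-2}\quad(0\le k\le3),\qquad\operatorname{Re}S_n\le C\log(2/\delta).\tag{15}$$

Let $d(x)$ be the distance from $x$ to the two zeros of $c$. The density $\mu$ has double zeros at the corresponding angles, and $d\vartheta/dx=2\pi/\mu$. Therefore
$$C^{-1}d^{1/3}\le|c|\le Cd^{1/3},\qquad|c_x|\le Cd^{-2/3},\qquad|c_{xx}|\le Cd^{-5/3}.$$

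In $R_N(g;\cdot)$, regard each node as the midpoint of a cell of length $1/N$. Its contribution is the value of $g$ at the node minus the mean over the cell. Call a cell *near* if $d\le1/N$ at its node. There are at most six near cells. Every other cell contributes at most $N^{-2}\sup|g_{xx}|$ in modulus, and on it $d$ is at least half its value at the node. Each range $l/N<d\le(l+1)/N$ contains at most four nodes.

Take $g=\partial_y^kf_y$. Its first two derivatives with respect to $c$ are at most $C\delta^{-2}$. The near cells thus contribute at most $C\delta^{-2}N^{-1/3}$, and the others at most $C\delta^{-2}N^{-2}\sum_{l\ge1}(l/N)^{-5/3}$. Hence
$$|R_N(\partial_y^kf_y;\cdot)|\le C\delta^{-2}N^{-1/3}.\tag{16}$$
Lemma 1 gives the first part of (15).

Next take $g=\operatorname{Re}f_y=\frac12\log(1+y^2c^2)$. Its first two derivatives in $c$ are at most $|c|^{-1}$ and $|c|^{-2}$, for every $y$. So $|g_{xx}|\le Cd^{-2}$, and the cells that are not near contribute at most $C$ in total. In a near cell with node $x_0$,
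$$g(x_0)-g(x)\le\log^+\frac{|c(x_0)|}{|c(x)|}\le C+\frac13\log^+\frac1{Nd(x)},$$
and the right side has bounded mean over the cell. Together with (16), this gives
$$R_N(\operatorname{Re}f_y;\cdot)\le C\min\{1,\delta^{-2}N^{-1/3}\}.$$
Summing over powers of two proves the second part of (15).

*Step 3: the products.* Set
$$\Phi_n(\nu)=e^{\mathrm j\sqrt3n\nu/2}\,\Pi_{k_0+n}(\mathrm j\nu)=T(\mathrm j\nu;0)^{k_0}M(\nu)^ne^{S_n(y)}.$$
Direct calculation gives
$$|T(\mathrm j\nu;0)|\le\frac{9\delta}{1+\nu^2},\qquad|\partial_\nu y|+|\partial_\nu\log T(\mathrm j\nu;0)|+|\partial_\nu\log M|\le C\delta^{-2}.$$

For $|\nu|>1$, (14) yields $n|M|^n\le(1-|M|)^{-1}\le8\delta^{-3}$. For $|\nu|<1$, $M$ is constant. Thus $|M^n|\le1$ and $|\partial_\nu M^n|\le C\delta^{-5}$ in both cases. By (15), there is a $C_1\ge1$, independent of $k_0$ and $n$, such that
$$|\Phi_n|+|\partial_\nu\Phi_n|\le C(k_0)\,\delta^{k_0-C_1}(1+\nu^2)^{-k_0}.$$
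Fix $k_0=\lceil C_1\rceil$. The right side is then at most $C/(1+\nu^2)$. Since $\Phi_n$ is smooth, this bound also holds at $\nu=\pm1$.

On $|\nu|\le1/2$ we have $M=1$, so (15) bounds $\Phi_n$ in $C^3$. In particular,
$$\partial_\nu\Phi_n(0)=-\mathrm j(t_{k_0+n}-\sqrt3n/2)$$
is bounded, which proves item 1 for $k\ge k_0$.

It follows that $\phi_k(\nu)=e^{\mathrm jt_k\nu}\Pi_k(\mathrm j\nu)$ obeys the same bounds as $\Phi_n$. It also has $\phi_k(0)=1$ and $\partial_\nu\phi_k(0)=0$. Using Taylor's formula near zero, we find that $\phi_k$, $(\phi_k-1)/\nu$ and $(\phi_k-1)/\nu^2$ are uniformly bounded in $H^1(\mathbb R)$. Time shifts preserve $L^1$ norms, so (1) proves item 2. The finitely many $k<k_0$ only enlarge $C$. ∎

### B. Proof of Theorem 1

First consider the linear cascade $p_i=\Pi_{iq}p_0$. Write $p_0$ as an affine function of time plus the double integral of $\ddot p_0$, which is supported in $t\ge0$. The cascade delays the affine part by exactly $\tau_i$. Therefore
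$$p_i(t)-p_0(t-\tau_i)=\Big[\frac{\Pi_{iq}-e^{-\tau_is}}{s^2}\,\ddot p_0\Big](t),\qquad\ddot p_i=\Pi_{iq}\ddot p_0 .$$
Lemma 3, with $h=2\tau/(3q)$, gives the bound on $\tau_i$, both estimates of item 1, and $|\ddot p_i|\le C\alpha$.

The condition on $q$ now implies $|\dot p_i|\ge\underline v/2$. Hence (5) never becomes singular, and the linear cascade is the solution of the nonlinear closed loop. Item 2 follows from $|a_i+\mathrm jv_i^2\chi_i|=|\ddot p_i|$.

For item 3, let $\sigma_i$ be the leader's arc length at time $t-\tau_i$, with $\tau_0=0$. Then $\sigma_{i-1}-\sigma_i\ge\underline v\tau(1-2C/q)$, so (3) holds.

Finally, while the speeds are positive, the closed loop is linear in $(p_i,\dot p_i,z_i)$ with all poles at $-1/h$. In a finite platoon, sufficiently small initial perturbations therefore keep the speeds positive and decay exponentially. ∎

### C. Proof of Theorem 2

*Proof of item 1.* The sum $\sum_l(1-x_{il}^2)$ is concave in $\xi_i$, and equals $\frac23(q-1/q)\ge q/2$ at $\xi_i=0$ and $\xi_i=1$. Hence $\ell_i=4r\sum_l\sqrt{1-x_{il}^2}$ lies in $[\ell,2\ell]$.

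With $\zeta_{-1}=0$, equation (7) holds also for $k=0,1$ by (2), and for $k=m$ by (8). Thus
$$A_i'=\tfrac12(\chi_{i-1}B_i-\chi_i\tilde B_i),\qquad B_i'=\lambda B_i+\tfrac12(\chi_i\tilde A_i-\chi_{i-1}A_i).$$
Equivalently,
$$D_i'=U_iD_i-D_iU_{i-1},\qquad D_i=\begin{pmatrix}A_i&B_i\\-\tilde B_i&\tilde A_i\end{pmatrix},\qquad U_i=\frac12\begin{pmatrix}\lambda&\chi_i\\-\chi_i&-\lambda\end{pmatrix}.\tag{17}$$

The matrices $U_i$ are traceless, so $\det D_i$ is constant and (9) is preserved. On the imaginary axis, (9) says that $D_i/Q_i$ is unitary. This bounds all $\zeta_k$, so solutions are global by induction on $i$. The maximum principle also gives
$$\|D_i/Q_i\|\le1\qquad(\operatorname{Re}\lambda\ge0).\tag{18}$$

At infinity, $D_i/Q_i=I+O(1/\lambda)$ and $\tilde A_i/Q_i=1-V_i/(4\lambda)+O(\lambda^{-2})$. So (18) implies $V_i\ge0$. Moreover,
$$V_i'=4\omega_{m-1}\omega_m=\chi_{i-1}^2-\chi_i^2.\tag{19}$$
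Summing over the vehicles and integrating proves item 1.

*Proof of item 2.* By (19), restarting at a later $\sigma$ does not increase $E$. It therefore suffices to treat $\sigma=0$. Fix $i$ and write
$$L=L_i,\qquad\mathcal Q=Q_1\cdots Q_i,\qquad\mathcal D=D_i\cdots D_1,\qquad\rho=1/(4r).$$

*Step 1: cancellation of phase errors.* We show that $W=e^{L\lambda}\tilde{\mathcal Q}/\mathcal Q$ satisfies
$$1/2\le|W|\le2\qquad(|\lambda|\le\rho).\tag{20}$$
With $g_k(x)=\cos(k\arcsin x)$, expanding (6) gives
$$\log W=-4\sum_{k\ge3,\ k\text{ odd}}\frac{(r\lambda)^k}k\sum_{n=1}^i\sum_{l=0}^{q-1}g_k(x_{nl}).$$

For these $k$, the function $g_k$ is continuous on $\mathbb R/2\mathbb Z$ and has mean zero. Substituting $x=\cos\vartheta$ and integrating by parts shows that its Fourier coefficient of index $\nu\ne0$ has modulus $k|J_k(\pi\nu)|/(2|\nu|)$, where $J_k$ is the Bessel function. Landau [14] proved that $|J_k(x)|\le0.7858|x|^{-1/3}$ for all $k>0$ and real $x\neq0$. The sum of $g_k$ over any $N$ equally spaced points of the circle thus has modulus at most
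$$0.27\,kN\sum_{l\ne0}|lN|^{-4/3}\le2kN^{-1/3}.$$

A block of $2^b$ indices in the proof of Lemma 1 supplies $q2^b$ such points. Decomposing $\{0,\dots,i\}$ and removing the index $0$ bounds the double sum by
$$2kq^{-1/3}\Big(1+\sum_{b\ge0}2^{-b/3}\Big)\le10k .$$
Hence $|\log W|\le40(4^{-3}+4^{-5}+\cdots)=2/3<\log2$, proving (20).

*Step 2: a matrix that encodes the position error.* Let $\Psi_k'=U_k\Psi_k$ with $\Psi_k(0)=I$. Displayed arguments of $\Psi_k$ and $\mathcal D$ are values of $\sigma$. By (17),
$$\mathcal D(L)\Psi_0(L)=\Psi_i(L)\mathcal D(0).\tag{21}$$
Write $x=\operatorname{Re}\lambda\ge0$. Since $U_k+U_k^*=\operatorname{diag}(x,-x)$, we have $\|\Psi_k(L)^{\pm1}\|\le e^{Lx/2}$. Define
$$\Lambda=\operatorname{diag}\big(\tilde{\mathcal Q}e^{L\lambda/2},\,\mathcal Qe^{-L\lambda/2}\big),\qquad F=\mathcal D(L)\Psi_0(L)\Lambda^{-1}.$$
Then $F$ is holomorphic for $|\lambda|\le\rho$ and unitary on the imaginary axis.

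For $p\in\mathbb C$, introduce
$$[p]=\begin{pmatrix}\operatorname{Re}p&\operatorname{Im}p\\\operatorname{Im}p&-\operatorname{Re}p\end{pmatrix},\qquad \Theta_k=\begin{pmatrix}\cos\frac{\theta_k}2&\sin\frac{\theta_k}2\\-\sin\frac{\theta_k}2&\cos\frac{\theta_k}2\end{pmatrix}.$$
Up to $O(\lambda^2)$, the definitions of $\zeta_0,\zeta_1$ and variation of constants give
$$D_k=\Theta_k\big(I+\tfrac\lambda2[p_k-p_{k-1}]\big)\Theta_{k-1}^{-1},$$
$$\Psi_0(L)=\Theta_0(L)\big(I+\tfrac\lambda2[p_0(L)-p_0(0)]\big)\Theta_0(0)^{-1}.$$
Also $\Lambda=I+O(\lambda^2)$. The product telescopes to
$$F=\Theta_i(L)\big(I+\tfrac\lambda2[p_i(L)-p_0(0)]\big)\Theta_0(0)^{-1}+O(\lambda^2).$$
The symmetric matrix $[p]$ has eigenvalues $\pm|p|$, so Lemma 2 yields
$$|p_i(L)-p_0(0)|\le\frac4{\pi\rho}\int_{-\pi/2}^{\pi/2}\log\|F(\rho e^{\mathrm j\vartheta})\|\cos\vartheta\,d\vartheta.\tag{22}$$

*Step 3: a factorization of $F$.* With $e_1,e_2$ the standard basis and $\operatorname{adj}$ the adjugate, define two matrices by their columns:
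$$X=(\varphi,\psi)=\Big(\frac{\operatorname{adj}\mathcal D(0)\,e_1}{\mathcal Q},\ e^{-L\lambda/2}\Psi_0(L)^{-1}e_2\Big),$$
$$Y=\Big(e^{-L\lambda/2}\Psi_i(L)e_1,\ \frac{\mathcal D(L)e_2}{\mathcal Q}\Big).$$
All four columns have norm at most one for $x\ge0$. By (21), $\mathcal D(L)\Psi_0(L)X=Y\Lambda$. Hence $\det X=\det Y=:\Delta$, with $|\Delta|\le1$, and
$$F=\Delta^{-1}\,Y\,\Lambda(\operatorname{adj}X)\Lambda^{-1}.\tag{23}$$

Let $V=\sum_{k\le i}V_k(0)$ and $E_0=\int_0^L\chi_0^2$, so that $V+E_0\le E$. At infinity, $\varphi_1=1-V/(4\lambda)+O(\lambda^{-2})$ and $\varphi_2=O(1/\lambda)$. On the imaginary axis, $|\varphi_2|^2=1-|\varphi_1|^2\le2\operatorname{Re}(1-\varphi_1)$. Integrating $1-\varphi_1$ around the right half-plane gives
$$\frac1{2\pi}\int_{\mathbb R}|\varphi_2(\mathrm j\omega)|^2d\omega\le\frac V4 .$$
Applying Cauchy–Schwarz to the impulse response of $\varphi_2$ then gives $|\varphi_2|\le\sqrt{V/(8x)}$.

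The vector $\psi$ is the value at $\sigma=0$ of the solution of
$$\eta_1'=\lambda\eta_1+\tfrac12\chi_0\eta_2,\qquad\eta_2'=-\tfrac12\chi_0\eta_1,\qquad\eta(L)=e_2 .$$
Its norm is nondecreasing in $\sigma$, so $|\eta_2|\le1$. Solving the first equation backward gives $|\psi_1|\le\sqrt{E_0/(8x)}$ and, by Young's inequality, $\|\eta_1\|_2\le\sqrt{E_0}/(2x)$. The second equation then gives $|\psi_2-1|\le E_0/(4x)$.

*Step 4: the estimate.* By Step 3, $|\Delta(x)|\ge1-E/(4x)-o(1/x)$ as $x\to+\infty$. Put $u=-\log|\Delta|$. Lemma 2, applied to $\Delta(\rho^2/\lambda)$, gives
$$\int_{-\pi/2}^{\pi/2}u(\rho e^{\mathrm j\vartheta})\cos\vartheta\,d\vartheta\le\frac{\pi E}{8\rho}.\tag{24}$$

The squared singular values of $Y$ have sum at most $2$ and product $|\Delta|^2$. Thus $\|Y\|^2\le1+\sqrt{1-|\Delta|^2}$, and so $\log\|Y\|\le\sqrt{u/2}$. Conjugation by $\Lambda$ multiplies off-diagonal entries by $W^{\pm1}$. Therefore (20) and (23) give
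$$\log\|F\|\le u+\sqrt{u/2}+2\sqrt{E/(8x)} .$$

Insert this in (22). Using (24), Cauchy–Schwarz and $\int_{-\pi/2}^{\pi/2}\sqrt{\cos\vartheta}\,d\vartheta<2.4$, we obtain
$$|p_i(L)-p_0(0)|\le\frac4{\pi\rho}\Big(\frac{\pi E}{8\rho}+(\sqrt\pi+4.8)\sqrt{\frac E{8\rho}}\Big)\le\frac E{2\rho^2}+\frac{3\sqrt E}{\rho^{3/2}} .$$
This is (10).

*Proof of item 3.* The straight formation extends backward as a solution with $V_k=0$. Hence (10) holds for every real $\sigma$, and (3) holds with $\sigma_i=\sigma-L_i$. ∎

### D. Proof of Theorem 3

Choose units with $v^*=1$, and assume without loss of generality that $\Gamma>0$. On a bounded time interval, $\chi_0=\varepsilon u$ gives $\chi_i=\varepsilon T^iu+o(\varepsilon)$ and $v_i=1+O(\varepsilon)$. Vehicle $i$ therefore has abscissa $t-i\ell+O(\varepsilon)$ and ordinate $\varepsilon s^{-2}T^iu+o(\varepsilon)$. The path $\gamma$ is a graph with slope $O(\varepsilon)$ and height $\varepsilon s^{-2}u+o(\varepsilon)$. It follows that
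$$\operatorname{dist}(p_i(t),\gamma)=\varepsilon|(g_i*u)(t)|+o(\varepsilon),$$
where $g_i$ is the causal impulse response of $(T^i-e^{-i\ell s})/s^2$.

Thus (11) implies $\|g_i\|_1\le\Gamma$. With $W(\omega)=T(\mathrm j\omega)e^{\mathrm j\ell\omega}$, we get $|W^i-1|\le\Gamma\omega^2$ for $i\le n$. Put $\Omega=(2\Gamma)^{-1/2}$. On $[0,\Omega]$ all these powers lie within $1/2$ of $1$, so
$$|W-1|=\frac{|W^n-1|}{|1+W+\dots+W^{n-1}|}\le\frac1n.\tag{25}$$

The function $\operatorname{Re}T(\mathrm j\omega)$ has sign $(-1)^k$ at each $\omega=k\pi/\ell\le\Omega$. Its numerator is even and of degree at most $2m$, so it has at most $m$ positive zeros. Hence $\Omega\ell<(m+1)\pi$.

Write $T(\mathrm j\omega)=P(\omega)/Q(\omega)$ with degrees at most $m$. Let $\omega_*$ maximize $|Q|$ on $[0,\Omega]$, and put $f=Pe^{\mathrm j\ell\omega}-Q$. By (25), $|f|\le|Q(\omega_*)|/n$ on this interval. Choose the sign of $\eta=\pm\Omega/(4m+2)$ so that $\omega_*+k\eta\in[0,\Omega]$ for $0\le k\le2m+1$.

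Let $\mathsf S$ be the shift by $\eta$, let $z=e^{\mathrm j\ell\eta}$, and set
$$\mathsf X=\frac{\mathsf S-z}{1-z},\qquad\mathsf Y=\frac{1-\mathsf S}{1-z}.$$
Then $\mathsf X+\mathsf Y=1$. Moreover, $\mathsf X^{m+1}$ annihilates $Pe^{\mathrm j\ell\omega}$ and $\mathsf Y^{m+1}$ annihilates $Q$. Consequently,
$$Q=-\sum_{k=m+1}^{2m+1}\binom{2m+1}k\mathsf X^k\mathsf Y^{2m+1-k}f .$$
Evaluating at $\omega_*$ gives $n\le(4/|1-z|)^{2m+1}$. Since $\ell|\eta|\le\pi$, we have $|1-z|\ge2\ell|\eta|/\pi$. Hence
$$\Omega\le\frac{4\pi(2m+1)}{\ell\,n^{1/(2m+1)}},$$
which is (12).

For the last assertion, the bound with $\|\chi_0\|_2$ would give $\|g_i\|_2\le\Gamma$, that is,
$$\int_{\mathbb R}|W^i-1|^2\omega^{-4}\,d\omega\le2\pi\Gamma^2\qquad\text{for all }i .$$
A delay is not rational, so $W\ne1$ almost everywhere. Where $W\ne1$, the averages $n^{-1}\sum_{i\le n}|W^i-1|^2$ have lower limit at least one: they diverge if $|W|>1$, and otherwise the averages of $W^i$ tend to zero. Fatou's lemma would then make $\omega^{-4}$ integrable, a contradiction. ∎
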